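\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{definition}{\sc Definition}[section]
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\chain}{\mathcal{P}^{0}_{n,\delta}}

\begin{document}

\title{\bf Accommodating Coupled Disturbances with Limited Model Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disturbance accommodation with limited model information is studied for disturbances that travel between subsystems. The subsystems are scalar and fully actuated, and the subcontrollers are linear, time-invariant, and share no internal state. If the gains of the disturbance model are unrestricted, a finite competitive ratio requires each designer to know every upstream model. If the disturbance is not amplified, far less is needed, because the subcontrollers can signal through the plant. For a chain of memoryless subsystems and a disturbance of range $N$, the number of models per designer that is necessary and sufficient for a ratio $\beta>1$ is $(1+o(1))\log N/\log(1+p)$, where $p$ is an explicit multiple of $\beta-1$. This holds when each model is known to consecutive designers; other design graphs save at most a factor of two asymptotically. On any graph, for bounded plants and strictly contractive disturbances, models and measurements from $O(\log^2N)$ hops suffice to come within any fixed margin of the deadbeat ratio for uncoupled disturbances. On the chain, a rule shared by all designers needs this radius, whereas a spatially periodic rule needs only $O(\log N)$.
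\end{abstract}

\section{Introduction}
The units of a large system are often linked by their disturbances. A gust passes along a row of wind turbines, and a bump in the road reaches the vehicles of a platoon in turn. A subcontroller could cancel such a disturbance on arrival, but its designer would have to know how the disturbance was transformed on the way. That knowledge belongs to the owners of the other units. Measuring the nearest upstream unit does not remove the difficulty, since a unit that cancels a disturbance perfectly shows no trace of it in its state. We ask how many subsystem models each designer must know to accommodate a travelling disturbance nearly optimally.

Control design with limited model information was introduced by Langbort and Delvenne~\cite{LD} and developed in~\cite{FLJstatic}. Farokhi, Langbort, and Johansson~\cite{FLJ,FLJsiam} applied it to the disturbance accommodation problem of~\cite{Johnson}. They showed that a deadbeat regulator with a deadbeat observer, designed from local models alone, has the competitive ratio
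\begin{equation}\label{eq:rD}
r_\Delta=\frac{2\epsilon^2+1+\sqrt{4\epsilon^2+1}}{2\epsilon^2},
\end{equation}
where $\epsilon$ is a lower bound on the input gains. Their disturbance model is diagonal, so the question above does not arise there. Later work shows that truncations of the centralized optimal controller are nearly optimal under uniform stability or stabilizability assumptions~\cite{Shin,Zhang,Zhou}. Those designs start from the full model, and the uniformity is lost when the range $N$ of an uncontrollable disturbance grows. In our problem, truncating the centralized design requires a radius of order $N$.

We show that logarithmic knowledge is enough on a chain, and we find the constant. For memoryless subsystems and a disturbance that is not amplified, the ratio $\beta>1$ is achievable with
\[
(1+o(1))\,\frac{\log N}{\log\big(1+\frac{\epsilon^2}{1+\epsilon^2}(\beta-1)\big)}
\]
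models per designer. No smaller number works if each model is known to consecutive designers, even when every subcontroller measures the whole state (Theorem~\ref{th:main}). The denominator is twice the capacity of a Gaussian channel whose signal-to-noise ratio is proportional to the permitted excess cost. The order $\log N$ remains correct for arbitrary design graphs and, if $\beta>r_\Delta$, for plants with bounded dynamic coupling. We also treat general disturbance graphs. Unbounded gains force each designer to know all upstream models (Theorem~\ref{th:unbounded}), while $O(\log^2N)$ hops suffice for any $\beta>r_\Delta$ when the plant is bounded and the disturbance is strictly contractive (Theorem~\ref{th:graph}). On the chain, identical finite-range rules cannot improve on $\log^2N$ (Theorem~\ref{th:hom}).

Several ideas in the proofs come from elsewhere. Signalling through control actions goes back to Witsenhausen~\cite{Wits}. Our relay is a spatial variant of the feedback code of Schalkwijk and Kailath~\cite{SK}, whose relation to control was explained by Elia~\cite{Elia}. The capacity of a noisy plant under a quadratic cost constraint is studied in~\cite{CG1,RS}, and signalling through such a plant is used for decentralized control in~\cite{CG2}. In contrast, our plant is deterministic, and the constrained resource is model knowledge at design time. Unconstrained optimal controllers of spatially invariant plants are spatially invariant~\cite{BPD}, and a benefit of breaking symmetry under structural constraints is known for stability margins of platoons~\cite{BMH}. The polynomial estimates behind the order $\log^2N$ are in the spirit of~\cite{BEK}.

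Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:prelim} constructs the design strategies. Section~\ref{sec:dist} treats general disturbance graphs. Section~\ref{sec:design} proves the sharp results for the chain, and Section~\ref{sec:conc} lists what remains open.

\subsection{Notation}
Row $i$ of a matrix $A$ is $A_i$, and $e_i$ is the $i$th unit vector. We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the induced norm. Logarithms are natural. With the delay $\lambda=z^{-1}$, a sequence $x$ is identified with the formal series $\sum_{k\ge0}x(k)\lambda^k$, and $\|x\|^2=\sum_k|x(k)|^2$. The coefficient of $\lambda^k$ in a transfer matrix $\Phi$ is $\Phi[k]$. Integrals over circles use normalized arc length.

Graphs are directed and have vertices $1,\dots,n$. A matrix has structure $G$ if its $(i,j)$ entry vanishes whenever $(j,i)$ is not an edge. The graph $G^\kappa$ has the edge $(j,i)$ if $G$ has a path from $j$ to $i$ of length at most $\kappa$. Thus $G^\infty$ is the transitive closure.

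\section{Mathematical Formulation}\label{sec:form}
\subsection{Plant Model}
A plant $P=(A,B,D,x_0,w_0)$ evolves in $\mathbb R^n$ according to
\[
x(k+1)=Ax(k)+B(u(k)+w(k)),\qquad w(k+1)=Dw(k),
\]
from $x(0)=x_0$ and $w(0)=w_0$. As in~\cite{FLJ}, $A$ has the structure of a plant graph $G_\p$, and $B$ is diagonal with $|b_{ii}|\ge\epsilon>0$. The matrix $D$, which is diagonal in~\cite{FLJ}, now has the structure of a \emph{disturbance graph} $G_\D$. We use three sets of plants, each with arbitrary $x_0$ and $w_0$.
\begin{itemize}
\item $\p_\infty$ consists of all such plants.
\item $\p_\delta$ consists of those with $\|A\|\le\bar a$, $\|B\|\le\bar b$, and $\|D\|\le\delta$, for given $\bar a\ge0$, $\bar b\ge\epsilon$, and $0<\delta\le1$.
\item The \emph{chain} $\chain$ consists of those with $A=0$, $B=\epsilon I$, and
\[
w_i(k+1)=d_iw_{i-1}(k),\qquad d_1=0,\quad |d_i|\le\delta\le1 .
\]
Its disturbance graph is the path $1\to2\to\dots\to n$.
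\end{itemize}
The \emph{range} of the disturbance is
\[
N=\sum_{k=0}^{n-1}\delta^{2k}.
\]
It equals $n$ when $\delta=1$. For $\delta<1$ it increases with $n$ to $N_\delta=1/(1-\delta^2)$, which serves as the range on general graphs.

\subsection{Controller}
A controller is a proper real rational matrix $K$, applied as $u=Kx$ from zero initial state. It must have the structure of a control graph $G_\K$. We assume throughout that $G_\K$ contains $G_\p$ and all self-loops. Subcontroller $i$ is the row $K_i$. As in~\cite{FLJ}, it reads plant states only, and has no access to the inputs or internal states of other subcontrollers.

\subsection{Control Design Methods}
The model of subsystem $j$ is $(A_j,b_{jj},D_j)$. A design graph $G_\C$, with all self-loops, gives designer $i$ the models indexed by $\N_i=\{j:(j,i)\text{ is an edge of }G_\C\}$. A design strategy $\Gamma$ maps $(A,B,D)$ to a controller whose row $i$ depends only on these models. The graphs and the set of plants are public.

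\begin{definition}
The \emph{degree} of $G_\C$ is $\max_i|\N_i|$. The graph is \emph{contiguous} if each set $\U_j=\{i:j\in\N_i\}$ consists of consecutive integers.
\end{definition}
Contiguity holds whenever models are passed from neighbor to neighbor along the chain.

\subsection{Performance Metrics}
The cost is $J_P(K)=\|x\|^2+\|u+w\|^2$. Let $X\ge I$ be the stabilizing solution of the Riccati equation for $(A,B)$ with identity weights, and let $A_*=A-B(I+BXB)^{-1}BXA$. The centralized design is
\begin{equation}\label{eq:KC}
K_C^*=-B^{-1}A+(I-\lambda D)^{-1}(B^{-1}A_*-DB^{-1}).
\end{equation}
For diagonal $D$, this is the controller derived in~\cite[Section~3.1]{FLJ}.

\begin{definition}
The competitive ratio of $\Gamma$ on a set of plants $\p$ is
\[
r_\p(\Gamma)=\sup_{P\in\p}\frac{J_P(\Gamma(A,B,D))}{J_P(K_C^*)},
\]
where $0/0$ is read as $1$.
\end{definition}
In~\cite{FLJ} the denominator is introduced through a controller assumed optimal for each $P$, and is then evaluated using $K_C^*$. We take $K_C^*$ as the definition. All our lower bounds use initial conditions for which no input sequence costs less than $K_C^*$ does.

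\subsection{Problem Formulation}
Given $\beta$, we want to know which design graphs admit a strategy with $r_\p(\Gamma)\le\beta$. In particular, we seek the least degree of such a graph.

\section{Preliminary Results}\label{sec:prelim}
We describe controllers through their closed-loop responses, as in system level synthesis~\cite{SLS}. Put
\begin{gather*}
\tilde D=BDB^{-1},\qquad M=I-\lambda(A+BK),\qquad \Phi=M^{-1}(I-\lambda\tilde D)^{-1},\\
\nu_0=x_0,\qquad \nu_1=Bw_0-\tilde Dx_0 .
\end{gather*}
The plant equations give $Mx=x_0+\lambda(I-\lambda\tilde D)^{-1}Bw_0$, that is,
\begin{equation}\label{eq:loop}
x=\Phi\,(\nu_0+\lambda\nu_1).
\end{equation}
The pair $(\nu_0,\nu_1)$ ranges over all of $\mathbb R^{2n}$. Every rational $M$ with $M(0)=I$ comes from the controller $K=B^{-1}(\lambda^{-1}(I-M)-A)$. Given model $i$, the rows $M_i$ and $K_i$ determine each other, and $M$ has structure $G_\K$ exactly when $K$ does. We may therefore specify strategies through $M$.

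\subsection{Centralized and Deadbeat Control Design Strategies}
The deadbeat strategy $\Gamma^\Delta$ is given by $M=(I-\lambda\tilde D)^{-1}$, so that $\Phi=I$. For diagonal $D$ it is the strategy of~\cite{FLJ}. We use one result from that paper: for diagonal $D$, every plant satisfies $J_P(\Gamma^\Delta)\le r_\Delta J_P(K_C^*)$, with $r_\Delta$ as in~\eqref{eq:rD}. See~\cite[Lemma~3.3]{FLJ} and its proof.

\begin{lemma}\label{lem:central}
For every plant,
\begin{equation}\label{eq:Jstar}
J_P(K_C^*)=\nu_0^TX\nu_0+\nu_1^T(X+B^{-2})\nu_1 .
\end{equation}
If $\nu_1=0$, no input sequence has a smaller cost.
\end{lemma}
\begin{proof}
Completion of squares shows that a trajectory of finite cost has cost $x_0^TXx_0+\sum_k\xi(k)^T(X+B^{-2})\xi(k)$, where $\xi(k)=x(k+1)-A_*x(k)$. The controller~\eqref{eq:KC} has $\Phi=(I-\lambda A_*)^{-1}$. By~\eqref{eq:loop}, it gives $\xi(0)=\nu_1$ and $\xi(k)=0$ for $k\ge1$.
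\end{proof}

\begin{lemma}\label{lem:perturb}
Suppose that $\|(\Phi-I)\nu\|\le\eta|\nu|$ for all $\nu\in\mathbb R^n$. Then
\[
J_P(K)\le\Big(\sqrt{r_\Delta}+\sqrt2\,\eta\Big(1+\frac{1+\|A\|}{\epsilon}\Big)\Big)^2J_P(K_C^*).
\]
If $A=0$, then $r_\Delta$ can be replaced by $1$.
\end{lemma}
\begin{proof}
We have $J_P(K)=\|x\|_J^2$ for the norm
\[
\|y\|_J^2=\|y\|^2+\sum_k|B^{-1}(y(k+1)-Ay(k))|^2,
\]
and $\|y\|_J\le(1+(1+\|A\|)/\epsilon)\|y\|$. The quantities $\|\nu_0+\lambda\nu_1\|_J^2$ and~\eqref{eq:Jstar} are the deadbeat and centralized costs of the plant $(A,B,0,\nu_0,B^{-1}\nu_1)$. Their ratio is therefore at most $r_\Delta$. If $A=0$, then $X=I$ and they are equal. The remainder $y=(\Phi-I)(\nu_0+\lambda\nu_1)$ satisfies $\|y\|\le\eta(|\nu_0|+|\nu_1|)\le\eta\sqrt{2J_P(K_C^*)}$. Now apply the triangle inequality.
\end{proof}

From here on, $h=1+\epsilon^{-2}$.

\begin{lemma}\label{lem:chain}
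Let $\Gamma$ be a strategy for $\p=\chain$, and let $p\ge0$.

(a) If $r_\p(\Gamma)\le1+hp$, then $\|\Phi\nu\|^2\le(1+p)|\nu|^2$ for all $D$ and $\nu$.

(b) If $\|x\|^2\le(1+p)(|\nu_0|^2+|\nu_1|^2)$ for all plants, then $r_\p(\Gamma)\le1+hp$.
\end{lemma}
\begin{proof}
Here $J_P(K_C^*)=|\nu_0|^2+h|\nu_1|^2$ and $J_P(K)=|\nu_0|^2+h\sum_{k\ge1}|x(k)|^2$. The difference is $h(\|x\|^2-|\nu_0|^2-|\nu_1|^2)$. This gives (b), and taking $\nu_1=0$ gives (a).
\end{proof}

For comparison with what follows, truncate the deadbeat strategy on the chain to $M=\sum_{k\le\kappa}(\lambda D)^k$. Then $\Phi=(I-(\lambda D)^{\kappa+1})^{-1}$, and $d_2=\dots=d_n=\delta$ gives $\|\Phi e_1\|^2\ge N/(\kappa+1)$. A bounded ratio thus needs $\kappa$ of order $N$.

\subsection{Relay Control Design Strategy}
We divide the chain into blocks of length $L$. Each block leaves a small part of the disturbance uncancelled, in such a way that a weighted sum of its states equals the disturbance leaving it. The next block then needs to know only the weights. If necessary, we complete the last block with fictitious nodes having $d_i=0$. All matrices below are lower triangular, so deleting these nodes afterwards can only decrease $\|x\|$.

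Within a block, number the nodes $1,\dots,L$, and let $0$ be the last node of the preceding block. Choose weights $c=(c_1,\dots,c_L)$ with $c_L=1$, and put $c_0=0$ and $\pi_L=1$. For $0\le j<L$, define
\[
\pi_j=d_L\cdots d_{j+1},\qquad R_j=\sum_{i=j+1}^Lc_i^2,\qquad g_j=\frac{\pi_j-c_j}{R_j}.
\]
For $\nu\in\mathbb R^n$, let $v=(I-D)^{-1}\nu$, with $v_0=0$ in the first block. Define a vector $\chi=F\nu$ block by block through
\begin{equation}\label{eq:relay}
\chi_i=\nu_i+c_i\Big(g_0v_0+\sum_{j=1}^{i-1}g_j\nu_j\Big),\qquad 1\le i\le L .
\end{equation}
(In~\eqref{eq:relay} and~\eqref{eq:decode}, subscripts on $\nu$ denote coordinates.) The matrix $F$ is unit lower triangular, and so is $\bar M=(I-D)^{-1}F^{-1}$.

\begin{definition}
The relay strategy with these weights is given by $M_{il}=\lambda^{i-l}\bar M_{il}$ for $l\le i$, and $M_{il}=0$ for $l>i$.
\end{definition}

\begin{lemma}\label{lem:relay}
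Relay subcontroller $i$ measures only states in its own and the preceding block. It depends only on the models of its own block and the weights of these two blocks. Suppose that, for all plants in $\chain$, all blocks, and $1\le j<L$,
\[
g_j^2R_j\le\alpha_1,\qquad |g_j|\le\alpha_2,\qquad N/R_0\le\alpha_3,
\]
with nonnegative $\alpha_1,\alpha_2,\alpha_3$. Then the competitive ratio is at most $1+h(\alpha_1+\alpha_2+2\alpha_3)$.
\end{lemma}
\begin{proof}
Multiplying~\eqref{eq:relay} by $c_i$ and summing gives
\begin{equation}\label{eq:decode}
\sum_{i=1}^Lc_i\chi_i=\sum_{j=1}^Lc_j\nu_j+R_0g_0v_0+\sum_{j=1}^{L-1}R_jg_j\nu_j=\pi_0v_0+\sum_{j=1}^L\pi_j\nu_j=v_L .
\end{equation}
So $v_0$ is the weighted sum of $\chi$ over the preceding block. Given $v_0$ and $\chi_1,\dots,\chi_i$, equation~\eqref{eq:relay} determines the first $i$ coordinates of $\nu$ in the block, and hence $v_i$. This uses only the data of the current block. Since $v=\bar M\chi$, the first two claims follow.

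Let $f^j$ and $v^j$ be the $j$th columns of $F$ and $(I-D)^{-1}$, so that $|v^j|^2\le N$. Conjugation by $\operatorname{diag}(\lambda,\dots,\lambda^n)$ takes $\bar M$ to $M$ and $D$ to $\lambda D$. Hence $\Phi_{il}=\lambda^{i-l}F_{il}$. Collecting the coefficients of $\lambda^{i-j}$ in $x_i$, we get
\begin{equation}\label{eq:fronts}
\|x\|^2=\sum_{j=0}^n\big|(\nu_0)_jf^j+(\nu_1)_{j+1}f^{j+1}\big|^2,
\end{equation}
where terms with an index outside $1,\dots,n$ are zero.

On a block after that of node $j$, the vector $f^j$ equals $g_0v^j_0c=(v^j_L/R_0)c$. By~\eqref{eq:decode}, this block contributes $v_L^jv_L^l/R_0$ to $\langle f^j,f^l\rangle$, for every $l$. By the Cauchy--Schwarz inequality, all such blocks together contribute at most $\alpha_3$ in modulus.

Now consider the block of node $j$, in local indices. If $j<L$, it contributes $1+g_j^2R_j$ to $|f^j|^2$ and, by~\eqref{eq:decode}, $g_j\pi_{j+1}$ to $\langle f^j,f^{j+1}\rangle$. If $j=L$, the contributions are $1$ and $0$. Therefore
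\[
|f^j|^2\le1+\alpha_1+\alpha_3,\qquad|\langle f^j,f^{j+1}\rangle|\le\alpha_2+\alpha_3 .
\]
Insert these bounds in~\eqref{eq:fronts} and apply Lemma~\ref{lem:chain}(b).
\end{proof}

\begin{lemma}\label{lem:weights}
The following hold on $\chain$.

(a) For every $L\ge1$, there is a relay strategy with ratio at most $1+8hN^{1/L}$ in which each designer knows only the models of its own block.

(b) For $0<p'<p$, there is an integer $t=t(p,p')$ with the following property. For every $L\ge t+1+\log N/\log(1+p')$, there is a relay strategy with ratio at most $1+hp$ in which each designer knows only the models of its own block and the last $t$ models of the preceding block.

Both design graphs are contiguous.
\end{lemma}
\begin{proof}
(a) Take $c_j=\gamma^{L-j}$ for $1\le j\le L$, with $\gamma=N^{1/(2L)}\ge1$. These weights do not depend on the plant. We have $R_j\ge\gamma^{2(L-j-1)}$ and $|\pi_j-c_j|\le2\gamma^{L-j}$. Lemma~\ref{lem:relay} applies with $\alpha_1=4\gamma^2$, $\alpha_2=2\gamma^2$, and $\alpha_3=\gamma^2$.

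(b) Let $\eta=\min\{\sqrt{p'},(p-p')/3\}$. Choose $t$ so large that $\rho=1+t\eta^2$ satisfies
\[
(\sqrt{p'}+\rho^{-1/2})^2\le p'+\eta,\qquad(\sqrt{p'}+\rho^{-1/2})\rho^{-1/2}\le\eta,\qquad 2/\rho\le\eta .
\]
For $1\le s\le t$, put $c_{L-s}=\pi_{L-s}+\eta$ if $\pi_{L-s}\ge0$, and $c_{L-s}=\pi_{L-s}-\eta$ otherwise. These weights depend only on the last $t$ models of the block. For these indices $j=L-s$, we have $g_j^2R_j\le\eta^2\le p'$ and $|g_j|\le\eta$. Moreover $|c_{L-s}|\ge\eta$, so $R_{L-t-1}\ge\rho$.

For $t<s<L$, put $c_{L-s}=(p'\rho(1+p')^{s-t-1})^{1/2}$. By induction, $R_{L-s}\ge\rho(1+p')^{s-t-1}$ for $t<s\le L$. For $1\le j<L-t$, it follows that $|g_j|\sqrt{R_j}\le\sqrt{p'}+\rho^{-1/2}$ and $R_j\ge\rho$. Also $R_0\ge\rho N$. Lemma~\ref{lem:relay} applies with $\alpha_1=p'+\eta$, $\alpha_2=\eta$, and $\alpha_3=\eta/2$.

In both cases, each $\U_j$ is one block or two adjacent blocks.
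\end{proof}

\subsection{Polynomial Control Design Strategy}
A general disturbance graph has no natural blocks. There we take $M=\psi(\lambda\tilde D)$ for a real polynomial $\psi$ with $\psi(0)=1$. If $\psi$ has degree at most $\kappa$, then $M_i$ involves only subsystems at most $\kappa$ hops upstream of $i$ in $G_\D$. The response is $\Phi=\phi(\lambda\tilde D)$, where
\[
\phi(s)=\frac1{(1-s)\psi(s)}=1+\sum_{k\ge1}\phi_ks^k .
\]

\begin{lemma}\label{lem:poly}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every $0<\delta<1$, some real polynomial $\psi$ with $\psi(0)=1$ has degree at most $C_\eta\log^2(eN_\delta)$, has no zero in the closed unit disc, and satisfies $\sum_{k\ge1}\phi_k^2\delta^{2k}\le\eta^2$.
\end{lemma}
\begin{proof}
Fix $0<\alpha\le1/2$. Put $\ell=2\log(eN_\delta)$, $\tau=\alpha/\ell$, $a=1-\tau$, and
\[
E(s)=\exp\Big(\alpha-\frac{\alpha}{1-as}\Big),\qquad f(s)=\frac1{(1-as)E(s)} .
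\]
Then $f(0)=1$. For $|s|\le1$ we have $\operatorname{Re}(1-as)^{-1}\ge1/2$, so $|E|\le e^{\alpha/2}$ and $|f|\ge1/3$. For $|s|=1+\tau/2$ we have $|1-as|\ge\tau/2$, so $|f|\le(2/\tau)e^{2\ell}$.

Let $\psi$ be the Taylor polynomial of $f$ of degree $\kappa$. By Cauchy's estimates,
\[
|f-\psi|\le(4/\tau^2)e^{2\ell}(1+\tau/2)^{-\kappa}\qquad(|s|\le1).
\]
This is at most $\alpha/3$ for $\kappa=\lceil(3/\tau)(2\ell+\log(12/(\alpha\tau^2)))\rceil$, which is $O(\ell^2)$ for fixed $\alpha$. Thus $|\psi|\ge(1-\alpha)|f|>0$ on the closed unit disc.

Next we integrate $|E/(1-s)|^2$ over $|s|=\delta$. Where $|1-s|\le\tau$, we have $|1-as|\le2\tau$ and $\operatorname{Re}(1-as)\ge\tau$. Hence $|E|^2\le e^{2\alpha-\ell/2}\le1/N_\delta$ there. Since $\int|1-s|^{-2}=N_\delta$, this part contributes at most $1$. On the rest of the circle, $|E|^2\le2$ and $|1-\delta e^{i\theta}|\ge\max\{\tau,|\theta|/\pi\}$ for $|\theta|\le\pi$. That part contributes at most $4/\tau$.

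Since $1/((1-s)f)=E+\tau sE/(1-s)$, Parseval's identity gives
\[
\Big(1+\sum_{k\ge1}\phi_k^2\delta^{2k}\Big)^{1/2}\le\frac{e^{\alpha/2}+\tau\sqrt{1+4/\tau}}{1-\alpha}\le\frac{e^{\alpha/2}+\sqrt{5\alpha}}{1-\alpha}.
\]
The last expression is independent of $\delta$ and tends to $1$ as $\alpha\to0$.
\end{proof}

The relay and polynomial controllers have finite impulse responses, and $\det M(\lambda)\ne0$ for $|\lambda|\le1$. Both therefore stabilize the feedback loop internally.

\section{Disturbance Graph Influence on Achievable Performance}\label{sec:dist}
The information that a disturbance graph demands depends on whether the disturbance can be amplified. We treat the two cases separately.

\subsection{Unrestricted Disturbance Gains}
\begin{theorem}\label{th:unbounded}
A strategy with finite competitive ratio on $\p_\infty$ exists if and only if $G_\C\supseteq G_\D^\infty$ and $G_\K\supseteq G_\D^\infty$. In that case, $\Gamma^\Delta$ is admissible and has ratio at most $r_\Delta$.
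\end{theorem}
\begin{proof}
Row $i$ of $(I-\lambda\tilde D)^{-1}$ is a sum over the walks of $G_\D$ that end at $i$. So $\Gamma^\Delta$ is admissible under the two inclusions, and Lemma~\ref{lem:perturb} with $\eta=0$ bounds its ratio.

Conversely, let $\Gamma$ have ratio $r<\infty$. Let $G_\D$ contain a simple path of length $\ell\ge1$ from $j$ to $i$. Take $A=0$, and let $D$ have the entry $t$ on each edge of this path and zeros elsewhere. Let $b_{jj}=\sigma\epsilon$ with $\sigma=\pm1$, and let the other input gains be $\epsilon$.

Initial conditions with $\nu_1=0$ show that $\|\Phi[k]\|\le\sqrt r$ for all $k$. Since $\Phi[0]=I$, the first $\ell+1$ coefficients of $\Phi^{-1}$ are bounded uniformly in $t$. From $M=(I-\lambda\tilde D)^{-1}\Phi^{-1}$ we obtain
\[
M_{ij}[\ell]=\sigma t^\ell+O(t^{\ell-1}).
\]
For large $t$ this is nonzero, so $(j,i)$ is an edge of $G_\K$. It also changes with $\sigma$, which appears only in model $j$. So $(j,i)$ is an edge of $G_\C$.
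\end{proof}

Thus unbounded coupling through $A$ can be handled with local models alone, while unbounded coupling through $D$ requires all upstream models.

\subsection{Contractive Disturbances}
\begin{theorem}\label{th:graph}
For every $\beta>r_\Delta$ there is a constant $C$, depending only on $\beta,\epsilon,\bar a,\bar b$, with the following property. Let $0<\delta<1$ and $\kappa\ge C\log^2(eN_\delta)$, and let $G_\C$ and $G_\K$ contain $G_\D^\kappa$. Then a polynomial strategy has ratio at most $\beta$ on $\p_\delta$. If $\bar a=0$, the same holds for every $\beta>1$.
\end{theorem}
\begin{proof}
Take $\psi$ from Lemma~\ref{lem:poly}. Since $\|\tilde D^k\|\le(\bar b/\epsilon)\delta^k$,
\[
\|(\Phi-I)\nu\|^2=\sum_{k\ge1}\phi_k^2|\tilde D^k\nu|^2\le(\eta\bar b/\epsilon)^2|\nu|^2 .
\]
Choose $\eta$ small and apply Lemma~\ref{lem:perturb}.
\end{proof}

The constant does not depend on $n$ or on the graphs, which may have cycles and self-loops.

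\section{Design Graph Influence on Achievable Performance}\label{sec:design}
We begin with two lemmas that hold for every strategy on $\chain$, whatever the control graph and the order of the controllers. Fix a strategy with ratio at most $1+hp$. For $\sigma\in\{\pm1\}^{\{2,\dots,n\}}$, consider the plant with $d_i=\delta\sigma_i$, and put $V_i(\sigma)=\sum_k|\Phi_i[k]|^2$. Let $V_i$ be the average of $V_i(\sigma)$ over $\sigma$. By $\Phi[0]=I$ and Lemma~\ref{lem:chain}(a),
\begin{equation}\label{eq:budget}
V_i\ge1,\qquad\sum_iV_i\le n(1+p).
\end{equation}
Let $n_j=|\U_j|$ and $\W_j=\{i\le n:i\in\U_j\text{ or }i-1\in\U_j\}$. For $j$ in $\mathcal J=\{2,\dots,n\}\setminus\N_n$, let $q(j)$ be the first node after $j$ that is not in $\U_j$. The first lemma expresses that a disturbance which has passed through the gain $d_j$ must be signalled by the nodes in $\W_j$.

\begin{lemma}\label{lem:cut}
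For every $j\in\mathcal J$, both
\[
\prod_{i\in\W_j}V_i\qquad\text{and}\qquad 2^{n_j-1}V_{q(j)}\prod_{i\in\U_j}V_i
\]
are at least $jN/(3nn_j^2)$.
\end{lemma}
\begin{proof}
Write $\U$, $\W$, and $q$ for $\U_j$, $\W_j$, and $q(j)$. Fix two sign vectors $\sigma^\pm$ that differ only at $j$. Let $\zeta_i(k)$, $k\ge0$, be independent standard Gaussian variables. Put $\zeta^+=\zeta$, and obtain $\zeta^-$ by changing the sign of the coordinates in $\W$. Define the auxiliary sequences
\begin{gather*}
x^\pm=\Phi^\pm\zeta^\pm,\qquad v^\pm=(I-\lambda D^\pm)^{-1}\zeta^\pm=M^\pm x^\pm,\\
y=\tfrac12(x^+-x^-),\qquad\theta=\tfrac12(v^+-v^-).
\end{gather*}

\emph{Step 1: the coordinates in $\W$ determine $y$.} For $i\notin\U$, the row $M_i$ is the same for both plants, and so
\begin{equation}\label{eq:theta}
\theta_i=M_iy\qquad(i\notin\U).
\end{equation}
Row $i$ of $\Phi^{-1}$ is $M_i-\lambda d_iM_{i-1}$. For $i\notin\W$, it is also the same for both plants, and $\zeta_i^+=\zeta_i^-$. This row therefore annihilates $y$. Its constant term is $e_i^T$, so $y_i(k)$ is a linear function of $y(0),\dots,y(k-1)$. By induction, $y(0),\dots,y(k)$ are linear functions of $y_\W(0),\dots,y_\W(k)$.

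\emph{Step 2: an upper bound on information.} Fix $T>n$. Let $Y$ collect the variables $y_i(k)$ with $i\in\W$ and $k<T$. Let $Z$ collect the variables $\zeta_i(k)$ with $i\notin\W$ and $k<T$. For $i\in\W$, the variable $y_i(k)$ is $\zeta_i(k)$ plus a linear function of $\zeta(0),\dots,\zeta(k-1)$. Given $Z$, the vector $Y$ is thus an affine image of a standard Gaussian vector under a unit triangular matrix. Its conditional differential entropy is $\frac12T|\W|\log(2\pi e)$.

Call $\omega_i$ a prediction bound if, for every $k$, the variable $y_i(k)$ differs from some linear function of $y(0),\dots,y(k-1)$ by a variable of variance at most $\omega_i$. Step~1 and the chain rule for entropy~\cite{CT} bound the mutual information by
\begin{equation}\label{eq:upper}
\mathsf I(Y;Z)\le\frac T2\sum_{i\in\W}\log\omega_i .
\end{equation}

\emph{Step 3: a lower bound on information.} We have
\[
v_q^\pm=\sum_{l\le q}\lambda^{q-l}d_q^\pm\cdots d_{l+1}^\pm\zeta_l^\pm .
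\]
The product of gains changes sign exactly when $l<j$, and $\zeta_l$ changes sign exactly when $l\in\W$. Also $j,\dots,q\in\W$. Hence, for $k\ge n$,
\[
\theta_q(k)=\sum_{l\in\mathcal L}\pm\delta^{q-l}\zeta_l(k-q+l),\qquad\mathcal L=\{l<j:l\notin\W\}\cup\{j,\dots,q\}.
\]
Different times $k$ involve disjoint sets of Gaussian variables. The variance of $\theta_q(k)$ is $S=\sum_{l\in\mathcal L}\delta^{2(q-l)}\ge1$. Its variance given $Z$ is $S_0=\sum_{l=j}^q\delta^{2(q-l)}\le n_j+1$. By~\eqref{eq:theta} and Step~1, the variables $\theta_q(n),\dots,\theta_q(T-1)$ are functions of $Y$. So
\[
\mathsf I(Y;Z)\ge\frac{T-n}2\log\frac S{S_0}.
\]
At most $2(n_j-1)$ indices $l\le q$ are missing from $\mathcal L$. Consequently,
\[
\frac{jN}n\le\sum_{k<q}\delta^{2k}\le S+2(n_j-1)\le(2n_j-1)S .
\]
Combining this with~\eqref{eq:upper} and letting $T\to\infty$ gives
\begin{equation}\label{eq:omega}
\prod_{i\in\W}\omega_i\ge\frac{jN}{n(2n_j-1)(n_j+1)}\ge\frac{jN}{3nn_j^2}.
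\end{equation}

\emph{Step 4: prediction bounds.} We can always take $\omega_i=\frac12(V_i(\sigma^+)+V_i(\sigma^-))$, since this bounds the variance of $y_i(k)$. Take logarithms in~\eqref{eq:omega}, average over $\sigma^+$, and use Jensen's inequality. This proves the first claim.

For the second claim, let $i\in\W\setminus(\U\cup\{q\})$. Then $i$ follows a maximal run $l+1,\dots,i-1$ of elements of $\U$, and this run does not contain $j$. The gains $d_{l+1},\dots,d_i$ are the same for both plants. With $\theta_0=0$, we get
\[
\theta_i-\lambda^{i-l}d_i\cdots d_{l+1}\theta_l=\sum_{s=l+1}^i\lambda^{i-s}d_i\cdots d_{s+1}\zeta_s .
\]
By~\eqref{eq:theta}, the left side at time $k$ is $y_i(k)$ plus a linear function of earlier values of $y$. So we may take $\omega_i=i-l\le2^{i-l-1}$. These runs are disjoint and have total length at most $n_j-1$. Use these bounds in~\eqref{eq:omega}, keep the previous ones on $\U\cup\{q\}$, and average as before.
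\end{proof}

\begin{lemma}\label{lem:lower}
Let a design graph of degree at most $m\le n$ admit a strategy with ratio at most $1+hp$ on $\chain$. Then
\[
(1+p)^{2m}\ge\frac N{12m^3}\qquad\text{and}\qquad2^{m-1}(1+p)^{m+1}\ge\frac N{12m^4}.
\]
If the graph is contiguous, the factor $2^{m-1}$ can be omitted.
\end{lemma}
\begin{proof}
Put $a_j=\log(jN/(3nn_j^2))$ for $1\le j\le n$. Then $a_j\le\log N$ and $a_1\le0$. We have $n!\ge(n/e)^n$, $\sum_jn_j\le mn$, and $\frac mn\log N\le\frac mn\log n\le\log m+1/e$. Together with Jensen's inequality, these give
\begin{equation}\label{eq:avg}
\frac1n\sum_{j\in\mathcal J}a_j\ge\log N-1-\log(3m^2)-\frac mn\log N\ge\log\frac N{12m^3}.
\end{equation}
By~\eqref{eq:budget}, $\log V_i\ge0$ and $\sum_i\log V_i\le n\log(1+p)$. Node $i$ lies in $\W_j$ only if $j\in\N_i\cup\N_{i-1}$, hence for at most $2m$ values of $j$. Sum the logarithm of the first bound of Lemma~\ref{lem:cut} over $\mathcal J$ and use~\eqref{eq:avg}. This proves the first inequality.

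Node $i$ lies in at most $m$ of the sets $\U_j$. It equals $q(j)$ only if $j\in\N_{i-1}$, hence also for at most $m$ values of $j$. Thus $\sum_{j\in\mathcal J}(V_{q(j)}-1)\le mnp$, and
\[
\frac1n\sum_{j\in\mathcal J}\Big(\log V_{q(j)}+\sum_{i\in\U_j}\log V_i\Big)\le\log(1+mp)+m\log(1+p).
\]
Now $1+mp\le m(1+p)$ and $\sum_j(n_j-1)\le(m-1)n$. The second inequality follows from the second bound of Lemma~\ref{lem:cut}. For a contiguous graph, $\W_j=\U_j\cup\{q(j)\}$, so the first bound can be used in its place.
\end{proof}

\subsection{Number of Models per Designer}
\begin{theorem}\label{th:main}
Consider the chain $\chain$ with a complete control graph.

(a) For $1\le m\le n$, let $r_m$ be the infimum of the competitive ratio over all design graphs of degree at most $m$ and all their strategies. Then
\[
\tfrac18N^{1/(m+1)}\le r_m\le1+8(1+\epsilon^{-2})N^{1/m}.
\]

(b) Fix $\beta>1$ and $\epsilon>0$, and put $p=\epsilon^2(\beta-1)/(1+\epsilon^2)$. As $N\to\infty$, the least degree of a contiguous design graph that admits a ratio at most $\beta$ is
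\[
(1+o(1))\,\frac{\log N}{\log(1+p)} .
\]

(c) Over all design graphs, this least degree is no larger than in (b), and is at least
\[
(1-o(1))\,\frac{\log N}{\log(1+p)+\log\min\{2,1+p\}} .
\]
\end{theorem}
\begin{proof}
The upper bound in (a) is Lemma~\ref{lem:weights}(a) with $L=m$. For the lower bound, write a finite ratio as $1+hp$. Here $p\ge0$ by Lemma~\ref{lem:central}. Since $m^2\le\frac982^m$, we have $12m^42^{m-1}\le8^{m+1}$. Lemma~\ref{lem:lower} then gives $1+hp\ge1+p\ge N^{1/(m+1)}/8$.

In (b) and (c), $\beta=1+hp$. Taking logarithms in Lemma~\ref{lem:lower} gives the lower bounds, with additive errors $O(\log\log N)$. For every $0<p'<p$, Lemma~\ref{lem:weights}(b) provides a contiguous graph of degree at most $\log N/\log(1+p')+2t(p,p')+2$. Letting first $N\to\infty$ and then $p'\to p$ gives the upper bound.
\end{proof}

In particular, purely local models ($m=1$) force a ratio of at least $\sqrt N/8$, although they give the ratio $1$ when $A=0$ and $D$ is diagonal. The strategies that attain (b) do not need the complete control graph, since each subcontroller reads only $O(\log N)$ states. The order $\log N$ persists when the subsystems are also coupled through $A$.

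\begin{corollary}
Let $G_\D$ be the path, let $G_\p$ be arbitrary, and let $G_\K$ be complete. For $\beta>r_\Delta$, the least degree of a design graph that admits a ratio at most $\beta$ on $\p_\delta$ is $\Theta(\log N)$ as $N\to\infty$. The constants depend only on $\beta,\epsilon,\bar a,\bar b$.
\end{corollary}
\begin{proof}
The lower bound follows from $\chain\subseteq\p_\delta$. For the upper bound, let $M'$ and $\Phi'$ belong to the relay of Lemma~\ref{lem:weights}(b), with $p'=p/2$ and the least permitted $L$. Take $M=BM'B^{-1}$. Each row uses at most $2L$ models, and $\Phi=B\Phi'B^{-1}$. Lemma~\ref{lem:chain}(a) and $\Phi'[0]=I$ give $\|(\Phi-I)\nu\|\le(\bar b/\epsilon)\sqrt p\,|\nu|$. Choose $p$ small and apply Lemma~\ref{lem:perturb}.
\end{proof}

\subsection{Homogeneous Design Strategies}
The relay assigns different roles to the nodes of a block, even if all models are equal. We now determine the price of forbidding this.

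\begin{definition}
Fix $\delta<1$. A family of strategies for $\chain$, one for each $n$, has \emph{radius} $\kappa$ if subcontroller $i$ uses only the models and the measurements of subsystems $l$ with $|l-i|\le\kappa$. It is \emph{homogeneous} if, for $\kappa+1<i\le n-\kappa$, the entries $(K_{i,i-\kappa},\dots,K_{i,i+\kappa})$ are given by one function of $(d_{i-\kappa},\dots,d_{i+\kappa})$ that depends on neither $i$ nor $n$.
\end{definition}

\begin{theorem}\label{th:hom}
Fix $\beta>1$ and $\epsilon>0$, and consider families with ratio at most $\beta$ on $\chain$ for every $n$. As $\delta\to1$, the least radius of such a family is $\Theta(\log N_\delta)$. The least radius of such a homogeneous family is $\Theta(\log^2N_\delta)$.
\end{theorem}
\begin{proof}
Write $\beta=1+hp$. The relay has radius less than $2L$, and a family of radius $\kappa$ has degree at most $2\kappa+1$. The first statement thus follows from Lemmas~\ref{lem:weights}(b) and~\ref{lem:lower}, letting $n\to\infty$ in the latter. The polynomial strategy is homogeneous, so Theorem~\ref{th:graph} gives the upper bound in the second statement.

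For the remaining bound, take a homogeneous family of radius $\kappa$, and let $d_2=\dots=d_n=\delta$. Away from the ends of the chain, $\Phi^{-1}=(I-\lambda D)M$ is a Toeplitz matrix with symbol
\[
G(\lambda,\mu)=(1-\delta\lambda\mu)\sum_{|l|\le\kappa}M_{i,i-l}(\lambda)\mu^l,\qquad G(0,\mu)=1 .
\]
Write $1/G=\sum_k\varphi_k(\mu)\lambda^k$. The response $\Phi e_j$ spreads by at most $\kappa+1$ nodes per step. So, for any $T$, if $n$ is large and $j$ is central, the entries of $\Phi[k]e_j$ are the coefficients of $\varphi_k$ for all $k\le T$. By Lemma~\ref{lem:chain}(a),
\[
\sum_k\int_{|\mu|=1}|\varphi_k|^2\le1+p .
\]
For almost every $\mu$ on the unit circle, the rational function $1/G(\cdot,\mu)$ therefore has square-summable coefficients, and hence no pole in the closed unit disc. Its value at $0$ is $1$, so Jensen's formula gives $\int_{|\lambda|=1}\log|G|^{-2}\ge0$. With $\Psi(t)=t-1-\log t\ge0$, the integral of $\Psi(|G|^{-2})$ over the torus is thus at most $p$.

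By Tonelli's theorem, there is a point $\lambda_0$ on the unit circle, not a pole of any $M_{i,i-l}$, at which the integral over $\mu$ is at most $p$. Put
\[
H(\mu)=\mu^\kappa G(\lambda_0,\mu)=(1-\delta\lambda_0\mu)Q(\mu).
\]
Here $H$ and $Q$ are polynomials of degrees at most $\ell=2\kappa+1$ and $\ell-1$. The inequalities $\Psi(t)\ge t/2-1$ and $\Psi(t)\ge\log^+(1/t)-1$ give
\begin{equation}\label{eq:H}
\int_{|\mu|=1}|H|^{-2}\le2p+2,\qquad\int_{|\mu|=1}\log^+|H|\le\frac{p+1}2 .
\end{equation}

Let $\rho=1-1/(2\sqrt\ell)$. The function $\log|H|$ is subharmonic, and the Poisson kernel at radius $\rho$ is at most $4\sqrt\ell$. Hence $\log|H|\le2(p+1)\sqrt\ell$ on $|\mu|=\rho$. Apply the maximum principle to $H(\mu)/\mu^\ell$ outside this circle, and use $\rho^{-\ell}\le e^{\sqrt\ell}$. This gives $|H|\le e^{(2p+3)\sqrt\ell}$ on the unit circle, and the same bound for the coefficients $H_k$.

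The coefficients of $Q$ are $Q_k=\sum_{s\le k}(\delta\lambda_0)^{k-s}H_s$. So $|Q|\le\ell^2e^{(2p+3)\sqrt\ell}$ on the unit circle. By~\eqref{eq:H},
\[
N_\delta=\int_{|\mu|=1}\frac{|Q|^2}{|H|^2}\le(2p+2)\,\ell^4e^{(4p+6)\sqrt\ell}\le e^{(6p+11)\sqrt\ell}.
\]
Therefore $2\kappa+1\ge(\log N_\delta)^2/(6p+11)^2$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We extended limited model information disturbance accommodation to coupled disturbances. With unrestricted gains, each designer needs all upstream models. On a chain that does not amplify the disturbance, logarithmically many models are necessary and sufficient. For memoryless subsystems and contiguous design graphs, the constant is given by the Gaussian capacity formula. A spatially periodic rule attains it, while homogeneous rules need a quadratically larger radius.

Three gaps remain. For fixed $m$, the exponent of $N$ is located only between $1/(m+1)$ and $1/m$. For non-contiguous design graphs, the constant is known only within a factor of two. On general disturbance graphs, we do not know whether $O(\log N_\delta)$ hops suffice. In addition, the controller gains grow with $N$, and the model, like that of~\cite{FLJ}, has exact measurements. The effect of sensor noise is not addressed here.

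\begin{thebibliography}{99}
\bibitem{LD} C.~Langbort and J.-C. Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' {\em IEEE Trans. Automat. Control}, vol.~55, 2010.
\bibitem{FLJstatic} F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' {\em Automatica}, vol.~49, 2013.
\bibitem{FLJ} F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Optimal disturbance accommodation with limited model information,'' arXiv:1112.4294, 2011.
\bibitem{FLJsiam} F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Decentralized disturbance accommodation with limited plant model information,'' {\em SIAM J. Control Optim.}, vol.~51, 2013.
\bibitem{Johnson} C.~D. Johnson, ``Optimal control of the linear regulator with constant disturbances,'' {\em IEEE Trans. Automat. Control}, vol.~13, 1968.
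\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.
\bibitem{Zhang} R.~Zhang, W.~Li, and N.~Li, ``On the optimal control of network LQR with spatially-exponential decaying structure,'' arXiv:2209.14376, 2022.
\bibitem{Zhou} C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.
\bibitem{Wits} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' {\em SIAM J. Control}, vol.~6, 1968.
\bibitem{SK} J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' {\em IEEE Trans. Inform. Theory}, vol.~12, 1966.
\bibitem{Elia} N.~Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' {\em IEEE Trans. Automat. Control}, vol.~49, 2004.
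\bibitem{CG1} G.~Chen and D.~G\"und\"uz, ``Implicit communication in linear quadratic Gaussian control systems,'' arXiv:2509.16146, 2025.
\bibitem{RS} A.~Rips and O.~Sabag, ``Communication over LQG control systems: A convex optimization approach to capacity,'' arXiv:2509.17002, 2025.
\bibitem{CG2} G.~Chen and D.~G\"und\"uz, ``The control plant as a communication channel: Implicit communication for decentralized LQG control,'' arXiv:2605.01903, 2026.
\bibitem{BPD} B.~Bamieh, F.~Paganini, and M.~A. Dahleh, ``Distributed control of spatially invariant systems,'' {\em IEEE Trans. Automat. Control}, vol.~47, 2002.
\bibitem{BMH} P.~Barooah, P.~G. Mehta, and J.~P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons,'' {\em IEEE Trans. Automat. Control}, vol.~54, 2009.
\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os, ``Littlewood-type problems on $[0,1]$,'' {\em Proc. London Math. Soc.}, vol.~79, 1999.
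\bibitem{SLS} Y.-S. Wang, N.~Matni, and J.~C. Doyle, ``A system-level approach to controller synthesis,'' {\em IEEE Trans. Automat. Control}, vol.~64, 2019.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, {\em Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}

\end{document}
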